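# Semiparametric ARMA Models with Log-concave Innovations: Initial Values and the Limit Distribution of the Maximum Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-concave maximum likelihood estimator of an ARMA model is consistent whatever fixed values start the residual recursion. We ask whether these values are also irrelevant to its rate and limit distribution, and show that they are not. Finitely many early residuals can fall outside the support of the innovations. Their total overshoot determines a random Fisher information, and we prove a central limit theorem normalized by it. For exponential innovations the rate drops from the attainable $n$ to exactly $n^{3/4}$, and the limit is mixed normal. For gamma innovations of shape $\alpha\in[1,2)$ it drops from $n^{1/\alpha}$ to $n^{3/(2\alpha+2)}$. Discarding a slowly growing number of residuals restores the faster rate up to a logarithmic factor.

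## 1 Introduction

Conditional likelihood methods for ARMA models compute residuals by a recursion that starts from guessed values. In a causal and invertible model the resulting error decays geometrically, and it is normally harmless. Chen (2015) introduced the *log-concave maximum likelihood estimator* (LCMLE) for these models, extending the regression estimator of Dümbgen, Samworth and Schuhmacher (2011). It maximizes the likelihood jointly over the coefficients and all log-concave innovation densities. Chen proved consistency for arbitrary fixed initial values, and found very large gains over Gaussian quasi-likelihood in simulations with centered exponential innovations.

Do the initial values remain harmless beyond consistency? Take $X_t=aX_{t-1}+\epsilon_t$ with $0<|a|<1$ and innovation density $e^{-x-1}$ on $[-1,\infty)$, and start the recursion at zero. Only the first residual is wrong. Nevertheless, we shall prove that

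$$
n^{3/4}(\hat a_n-a)\ \xrightarrow{d}\ \{2(-1-X_1)_+\}^{1/4}\sqrt{1-a^2}\;G, \tag{1.1}
$$

where $G$ is standard normal and independent of $X_1$. The event $X_1<-1$ has positive probability, so the first observation stays in the limit law. The reason is that the fitted density must be positive at every residual. To reach a residual outside the support it needs an exponential tail, and this tail covers the most informative observations.

Our findings are as follows.

(a) The overshoot of the early residuals defines an explicit random information $I_n$. The LCMLE is asymptotically normal at rate $\sqrt{nI_n}$ whenever each edge of the support is overshot or satisfies a mild tail condition. At an overshot edge, only log-concavity is assumed.

(b) If the density behaves like $z^{\alpha-1}$ at distance $z$ from its one singular edge, with $1\le\alpha<2$, an overshoot gives the exact rate $n^{3/(2\alpha+2)}$.

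(c) The loss is caused by the initial values alone. After an arbitrarily slowly growing burn-in, the same estimator has rate $n^{1/\alpha}$ up to logarithms.

(d) In the MA(1) model with uniform innovations, the rate depends on the sign of the coefficient.

Rates such as $n^{1/\alpha}$ are classical for estimators designed for positive or bounded innovations; see Davis and McCormick (1989) and Feigin, Kratz and Resnick (1996). Under finite Fisher information, adaptive estimation was studied by Kreiss (1987) for ARMA models and by Laha (2021) for symmetric log-concave location families. Adaptation to faster rates under symmetry and log-concavity was studied by Compton and Valiant (2025) and Wang and Gao (2026) for location, and by Compton and Schramm (2026) for regression. These last three papers concern other estimators and independent data, where no initial values arise.

Initial values are known to matter when a moving average has a unit root (Breidt et al., 2006), because their effect does not decay there. The sensitivity of log-concave projection to small perturbations was quantified by Barber and Samworth (2021). To our knowledge, the effect described here and the resulting rates are new.

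Section 2 gives the general results, and Section 3 evaluates them for power-law edges. All proofs are in the appendix. We treat correctly specified log-concave innovations only, and do not cover Chen's ARMA-GARCH estimator.

## 2 ARMA models

### 2.1 The log-concave maximum likelihood estimator

We observe $X_1,\dots,X_n$ from the stationary process

$$
X_t=\sum_{i=1}^p a_iX_{t-i}+\sum_{i=1}^q b_i\epsilon_{t-i}+\epsilon_t,\qquad p+q\ge1 .
$$

The parameter $\theta=(a_1,\dots,a_p,b_1,\dots,b_q)^T$ has true value $\theta_0$. Put $\mathbf A_\theta(z)=1-\sum a_iz^i$ and $\mathbf B_\theta(z)=1+\sum b_iz^i$. We assume throughout:

**(A.1)** The $\epsilon_t$ are i.i.d. with a log-concave density $f_0$.

**(A.2)** The parameter space $\Theta$ is compact, with $\theta_0$ in its interior.

**(A.3)** For $\theta\in\Theta$, neither $\mathbf A_\theta$ nor $\mathbf B_\theta$ vanishes on the closed unit disc.

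**(A.4)** If $p,q>0$, then $\mathbf A_{\theta_0}$ and $\mathbf B_{\theta_0}$ are coprime and $|a_{0p}|+|b_{0q}|>0$.

Starting from fixed numbers in place of the unobserved values, compute

$$
\tilde\epsilon_t(\theta)=X_t-\sum_{i=1}^pa_iX_{t-i}-\sum_{i=1}^qb_i\tilde\epsilon_{t-i}(\theta),\qquad t\ge1 .
$$

The LCMLE $(\hat f_n,\hat\theta_n)$ is any maximizer of $\sum_{t=1}^n\log f(\tilde\epsilon_t(\theta))$ over log-concave densities $f$ and $\theta\in\Theta$. It exists almost surely for $n>p+q+1$ (Chen, 2015, Theorem 2.1).

Let $\epsilon_t(\theta)$ be the stationary solution of the same recursion, and let $\Gamma=\operatorname{Cov}\{\nabla\epsilon_t(\theta_0)\}$. This matrix is positive definite by (A.4).

### 2.2 Theoretical properties

Let $F_0$ be the innovation distribution function, and let $-\infty\le e_-<e_+\le\infty$ be the edges of its support. The *overshoots* are

$$
\Omega_-=\sum_{t\ge1}\{e_--\tilde\epsilon_t(\theta_0)\}_+,\qquad 
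\Omega_+=\sum_{t\ge1}\{\tilde\epsilon_t(\theta_0)-e_+\}_+ .
$$

Almost surely, only finitely many terms are nonzero. An edge is *overshot* if its sum is positive.

The density-quantile function $J(u)=f_0(F_0^{-1}(u))$ is concave, since $J'=(\log f_0)'\circ F_0^{-1}$. At overshot edges, define slopes $\sigma_\pm$ as the unique solutions of

$$
n\int_0^1\Big(\frac1{\sigma_-}-\frac{u}{J(u)}\Big)_+du=\Omega_-,\qquad
n\int_0^1\Big(\frac1{\sigma_+}-\frac{1-u}{J(u)}\Big)_+du=\Omega_+ . \tag{2.1}
$$

At an edge that is not overshot, set the slope to $\infty$. Put

$$
J_n(u)=\min\{J(u),\ \sigma_-u,\ \sigma_+(1-u)\},\qquad I_n=\int_0^1J_n'(u)^2\,du .
$$

The function $J_n$ belongs to the density obtained from $f_0$ by replacing a short piece at each overshot edge with an exponential tail of the same mass.

Call the left edge *tame* if $J(u)=O(u^{1/2+\gamma_0})$ as $u\downarrow0$ for some $\gamma_0>0$, and define tameness of the right edge symmetrically. Let $\mathcal E$ be the event that each edge is tame or overshot.

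**Theorem 2.1 (Limit distribution).** *Assume* (A.1)–(A.4) *and $\mathbb P(\mathcal E)>0$. Conditionally on $\mathcal E$,*

$$
\big(\sqrt{nI_n}\,(\hat\theta_n-\theta_0),\ \Omega_-,\ \Omega_+\big)\ \xrightarrow{d}\ \big(\Gamma^{-1/2}G,\ \Omega_-,\ \Omega_+\big),
$$

*where $G$ is a standard normal vector independent of $(\Omega_-,\Omega_+)$. Moreover, $I_n^{-1}\int(\hat f_n')^2/\hat f_n\to1$ in conditional probability, the integral being over the interior of the support of $\hat f_n$.*

**Remarks:**

1. Both edges of the normal, logistic, Laplace and Gumbel densities are tame. So is the right edge of a log-concave gamma or Weibull density.
2. If $f_0$ has finite Fisher information, $I_n$ converges to it, and the overshoots disappear from the limit.
3. On $\mathcal E$ we always have $I_n=O(\sqrt n)$. Thus no log-concave density permits a rate faster than $n^{3/4}$ on this event.
4. By the last assertion, Wald regions based on the fitted information and a consistent estimate of $\Gamma$ are asymptotically valid given $\mathcal E$.

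The following heuristic for (1.1) may help in reading the proof.

1. The profile log-likelihood equals, up to a constant, the maximum over positive concave $H$ of $n\int_0^1\log H-n\sum_iH(i/n)(\tilde\epsilon_{(i+1)}-\tilde\epsilon_{(i)})$.
2. Take $H(u)=\min(\sigma u,1-u)$ in place of $J(u)=1-u$. This costs about $n/(2\sigma)$, and the stray residual costs $\sigma\Omega_-$. The total is least at $\sigma=\sqrt{n/(2\Omega_-)}$.
3. For this $H$, the sum is a quantile regression criterion at level about $1/\sigma$. Its minimizer has variance about $(1-a^2)/(n\sigma)$.

### 2.3 The estimator with a burn-in

Let $m_n\to\infty$ with $m_n\le n/2$. Define $\check\theta_n$ in the same way as $\hat\theta_n$, but sum the log-likelihood over $m_n<t\le n$ only. Consider a power-law edge:

**(B)** $e_->-\infty$, and $f_0(e_-+z)\sim Az^{\alpha-1}$ as $z\downarrow0$, where $A>0$ and $1\le\alpha\le2$.

**Theorem 2.2 (Rate without overshoot).** *Assume* (A.1)–(A.4) *and* (B). *For an absolute constant $\kappa'$, both*

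$$
\mathbf 1\{\Omega_-=0\}\,|\hat\theta_n-\theta_0|\qquad\text{and}\qquad|\check\theta_n-\theta_0|
$$

*are $O_P(n^{-1/\alpha}\log^{\kappa'}n)$. The analogous statement holds for the right edge.*

**Remark:** We have not optimized the logarithmic factor, and we do not identify a limit law in this regime.

## 3 Innovations with a power-law edge

**Corollary 3.1 (One singular edge).** *Assume* (A.1)–(A.4) *and* (B), *and let the right edge be tame.*

*(i) If $1\le\alpha<2$, then*

$$
(An)^{\frac3{2\alpha+2}}(\hat\theta_n-\theta_0)\ \xrightarrow{d}\ 
\sqrt{2-\alpha}\ \{\alpha^2(\alpha+1)\Omega_-\}^{\frac{2-\alpha}{2\alpha+2}}\ \Gamma^{-1/2}G .
$$

*(ii) If $\alpha=2$ and $\mathbb P(\Omega_->0)>0$, then conditionally on $\Omega_->0$,*

$$
\big(\tfrac13An\log n\big)^{1/2}(\hat\theta_n-\theta_0)\ \xrightarrow{d}\ \Gamma^{-1/2}G .
$$

*(iii) If $\mathbb E\epsilon_1=0$, $\theta_0\ne0$ and the initial values are zero, then $\mathbb P(\Omega_->0)>0$.*

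**Remarks:**

1. Formula (1.1) is the case $\alpha=A=1$, with $\Omega_-=(-1-X_1)_+$ and $\Gamma=(1-a^2)^{-1}$.
2. For $\alpha=2$, the normalization in the i.i.d. location problem with known density is $\frac12An\log n$ (Woodroofe, 1972). An overshoot of any size leaves two thirds of this amount.

When both edges are singular, one intact edge can preserve the fast rate.

**Corollary 3.2 (Uniform innovations).** *Let $X_t=\epsilon_t+b\epsilon_{t-1}$ with $\epsilon_t$ uniform on $[-\frac12,\frac12]$, and assume* (A.2)–(A.3). *If $b\le0$, then $\hat b_n-b=O_P(n^{-1}\log^{\kappa'}n)$. If $b>0$, then*

$$
n^{3/4}(\hat b_n-b)\ \xrightarrow{d}\ \Big\{\frac{12(1-b^2)}{(2\Omega_-)^{-1/2}+(2\Omega_+)^{-1/2}}\Big\}^{1/2}G .
$$

*The limit is read as zero when either overshoot vanishes. It is nonzero with positive probability for every fixed initial value.*

## 4 Appendix

### 4.1 Preliminaries

Write $\bar s=\min(s,n-s)$, and let $\mathcal G$ be the set of positive concave functions on $(0,n)$. For $g\in\mathcal G$, the ratio $g(s)/s$ is nonincreasing, $g(s)/(n-s)$ is nondecreasing, and $|g'|\le g/\bar s$. Hence $g(s)\le2g(t)$ for $s\le t\le n/2$. Also, $g$ varies by a bounded factor on each *window* $[s-\bar s/2,s+\bar s/2]$.

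For $K\le n/4$, let $g^{[K]}$ equal $g$ on $[K,n-K]$, vanish at $0$ and $n$, and be linear on the two remaining intervals. It is concave and at most $g$. Put

$$
\mu_g=-g'',\qquad \|g\|^2=\int_0^n(g')^2,\qquad \Delta(g,h)=\int_0^n\Big(\frac gh-1-\log\frac gh\Big).
$$

For functions of finite norm that vanish at both ends, $\int h\,d\mu_g=\int h'g'$.

**Lemma 4.1 (Concave functions).** *Let $g,h\in\mathcal G$.*

*(i) If both vanish at $0$ and $n$, then*

$$
\|g\|^2\le\int\frac{g^2}{\bar s^2}\le4\|g\|^2,\qquad g(s)\le\|g\|\sqrt{\bar s},\qquad \|g\|\le\int\sqrt{\bar s}\,d\mu_g ,
$$

*and $g\le h$ implies $\|g\|\le\|h\|$.*

*(ii) If $w\ge0$ varies by a bounded factor on windows, then $\int w\,d\mu_g\le C\int wg/\bar s^2$. Both integrals may be restricted to $\bar s\ge K$, or to $\bar s\le K$.*

*(iii) If $\Delta(g,h)\le\beta\bar s$, then $|\log(g(s)/h(s))|\le C(\beta+\beta^{1/3})$.*

*Proof.* For (i), use $|g'|\le g/\bar s$, Hardy's inequality and Cauchy–Schwarz, and apply Minkowski's inequality to $g(t)=\int(s\wedge t-st/n)\,d\mu_g(s)$. Monotonicity follows from $\int g\,d\mu_g\le\int h\,d\mu_g=\int g\,d\mu_h\le\int h\,d\mu_h$.

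For (ii), the window at $s$ has $\mu_g$-mass at most $Cg(s)/\bar s$.

For (iii), $\log(g/h)$ is $4/\bar s$-Lipschitz on that window. If its absolute value at $s$ is $z$, then $\Delta(g,h)\ge c\bar s\min(z,z^3)$. ∎

For nonconstant $z\in\mathbb R^n$, let $f_z$ maximize $\sum_t\log f(z_t)$ over log-concave densities, and let $\ell(z)$ be the maximum. Write $F_z$ and $\mathbb F_z$ for the fitted and empirical distribution functions. We use three published results.

**Lemma 4.2 (Known results).**

*(i)* (Dümbgen and Rufibach, 2009, Section 2; Dümbgen et al., 2011, Remark 2.3 and Theorem 2.7.) *The density $f_z$ has support $[z_{(1)},z_{(n)}]$. There $\log f_z$ is piecewise linear, with changes of slope only at data points. The function $y\mapsto\int_{-\infty}^y(\mathbb F_z-F_z)$ is nonnegative, and vanishes at the changes of slope and at $z_{(1)},z_{(n)}$. Also $\ell(z)=n\int f_z\log f_z$.*

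*(ii)* (Doss and Wellner, 2016; see also Kim, Guntuboyina and Samworth, 2018, Section 3.) *For $\epsilon=(\epsilon_1,\dots,\epsilon_n)$,*

$$R_n:=\ell(\epsilon)-\sum_t\log f_0(\epsilon_t)=O_P(n^{1/5}).$$

*(iii)* (Freedman, 1975.) *A centered martingale with increments bounded by $a$ and total conditional variance at most $v$ exceeds $y>0$ with probability at most $\exp\{-y^2/(2v+2ay)\}$.*

Put $z(s)=z_{(\lceil s\rceil)}$, $y_z(s)=F_z^{-1}(s/n)$ and $g_z=nf_z(y_z)$. Then $y_z'=1/g_z$, and $g_z\in\mathcal G$ is piecewise linear. Its *knots* are $0$, $n$ and its changes of slope. Similarly, put $y_0(s)=F_0^{-1}(s/n)$ and $g_0(s)=nJ(s/n)$. Define

$$
D_g(z)=\sum_{i=1}^{n-1}g(i)(z_{(i+1)}-z_{(i)}),\qquad \Lambda(g,z)=n+\int_0^n\log(g/n)-D_g(z).
$$

Here $D_g$ is the rank dispersion of Jaeckel (1972). With $\psi_\tau(v)=v(\tau-\mathbf 1\{v<0\})$, set

$$
S_z(s)=\frac sn\sum_tz_t-\int_0^sz(v)\,dv=\min_y\sum_t\psi_{s/n}(z_t-y).
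$$

This is convex in $z$ and unchanged by adding a constant to all coordinates. It satisfies $|S_z(s)-S_{z'}(s)|\le2\bar s\max_t|z_t-z_t'|$. If $g$ vanishes at both ends, then $D_g(z)=\int S_z\,d\mu_g$.

The next lemma is a quantile form of the duality between likelihood and entropy (cf. Koenker and Mizera, 2010). Write $U_t=nF_0(\epsilon_t)$ and $N(s)=\#\{t\le n:U_t\le s\}$.

**Lemma 4.3 (Rank representation).**

*(i) The function $H(s)=\int_0^s\{y_z(v)-z(v)\}\,dv$ is nonnegative and vanishes at knots. At a knot $b$, we have $y_z(b)=z_{(i)}$ for some $i$ with $i-1\le b\le i$, and*

$$\int_0^b\frac{s\,ds}{g_z(s)}=\sum_t(y_z(b)-z_t)_+ .$$

*(ii) $\Lambda(g_z,z)=\ell(z)$, and $\Lambda(g,z)\le\ell(z)-\Delta(g,g_z)$ for all $g\in\mathcal G$.*

*(iii) $\Lambda(g^{[K]},z)\ge\Lambda(g,z)-4K$.*

*(iv) $\Lambda(g_0,\epsilon)\ge\ell(\epsilon)-R_n$.*

*Proof.* (i) We have $\int_0^sy_z=\max_y\{sy-n\int_{-\infty}^yF_z\}$, and likewise for $z(\cdot)$ and $\mathbb F_z$. Thus $H\ge0$. At a knot $b$, the data point $y=y_z(b)$ minimizes $\int_{-\infty}^y(\mathbb F_z-F_z)$, so $n\mathbb F_z(y-)\le b\le n\mathbb F_z(y)$. Hence $y$ attains both maxima, and $H(b)=0$. Integrating $\int_0^b\{y_z(b)-y_z\}$ by parts gives the last identity.

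(ii) Since $y_z(s)-z(s)=O(\bar s)$ at the ends, two integrations by parts give

$$D_g(z)-\int g/g_z=\int H\,d\mu_g\ge0,$$

with equality for $g=g_z$. Now use $\ell(z)=\int\log(g_z/n)$.

(iii) The dispersion does not increase, and $\int_0^K\log(g/g^{[K]})\le\int_0^K\log(2K/s)\,ds<2K$.

(iv) Interpret $g_0(0)$ and $g_0(n)$ as zero. By concavity and integration by parts,

$$
D_{g_0}(\epsilon)=\int\frac{g_0(N(s))}{g_0(s)}\,ds\le n+\int(N(s)-s)\frac{g_0'}{g_0}\,ds
=n+\int\log\frac{g_0}n-\sum_t\log f_0(\epsilon_t).\qquad∎
$$

### 4.2 Proofs

"With high probability" (w.h.p.) means outside an event of probability $o(1)$. The letter $L$ denotes a power of $\log n$ whose absolute exponent may change between occurrences. Fix $K_0=\log^\kappa n$, with $\kappa$ so large that $K_0^{1/200}$ exceeds every $L$ below. Constants $C,c$ do not depend on $n$. Arguments for the left edge apply symmetrically to the right.

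Write $r(\theta)=(\tilde\epsilon_t(\theta))_{t\le n}$, $x=r(\theta_0)$ and $\delta=|\theta-\theta_0|$. Let $\hat r$ and $\hat\delta$ be the values at $\hat\theta_n$, and put $\hat g=g_{\hat r}$. Let $\mathcal F_t=\sigma(\epsilon_j:j\le t)$.

We recall the standard consequences of (A.2)–(A.4). There is $\rho<1$ such that

$$\epsilon_t(\theta)=\epsilon_t+\sum_{j\ge1}c_j(\theta)\epsilon_{t-j},\qquad c_j(\theta_0)=0,$$

where $c_j$ and its first two derivatives are $O(\rho^j)$ near $\Theta$. Set

$$u_t(\theta)=\sum_jc_j(\theta)(\epsilon_{t-j}-\mathbb E\epsilon_1),\qquad Z_t=\nabla u_t(\theta_0).$$

By identifiability and compactness,

$$
V(\theta):=\operatorname{var}u_t(\theta)=(\theta-\theta_0)^T\Gamma(\theta-\theta_0)+O(\delta^3),\qquad V(\theta)\ge c\delta^2 .
$$

The initialization error $d_t(\theta)=\tilde\epsilon_t(\theta)-\epsilon_t(\theta)$ is $\mathcal F_0$-measurable. Its supremum and Lipschitz constant on $\Theta$ are at most $\xi\rho^t$, with $\xi<\infty$ almost surely.

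Given $\mathcal F_0$, the $x_t$ are therefore independent and have densities, and $x_t\notin[e_-,e_+]$ has probability at most $C\xi\rho^t$. By Borel–Cantelli, finitely many residuals overshoot. They are almost surely distinct.

Finally, put

$$
W_\theta(s)=\sum_{t\le n}u_t(\theta)\big(s/n-\mathbf 1\{U_t\le s\}\big),\qquad
W(s)=\sum_{t\le n}Z_t\big(s/n-\mathbf 1\{U_t\le s\}\big).
$$

Part (iii) below is a uniform version of the usual expansion for intermediate regression quantiles (cf. Chernozhukov, 2005).

**Lemma 4.4 (Uniform expansion).** *W.h.p., the following hold for all $\theta\in\Theta$ and all $s,s'$.*

*(i) $\max_t|r_t(\theta)-x_t|\le L\delta$. Both $N(s)$ and $\#\{t:x_t\le y_0(s)\}$ are within $L(1+\sqrt{\bar s})$ of $s$.*

*(ii) $|W(s)-W(s')|\le L(1+|s-s'|^{1/2})$. For $\bar s\ge1$,*

$$|W_\theta(s)|\le L\delta\sqrt{\bar s},\qquad |W_\theta(s)-(\theta-\theta_0)^TW(s)|\le L\delta^2\sqrt{\bar s}.$$

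*(iii) If $\bar s\ge K_0$, $0\le\lambda\le1$ and $\lambda\delta g_0(s)\le\bar s^{0.51}$, then*

$$
\big|S_{x+\lambda(r(\theta)-x)}(s)-S_x(s)-\lambda W_\theta(s)-\tfrac12\lambda^2V(\theta)g_0(s)\big|\le\frac{\bar s^{0.8}}{g_0(s)} .
$$

*Proof.* Since $f_0$ has exponentially bounded tails, w.h.p. $|\epsilon_t|\le L$ for $|t|\le n$, and $\sum_j\rho^j|\epsilon_{t-j}|\le L$ for $1\le t\le n$. We stop all martingales when these bounds on the past first fail. In Lemma 4.2(iii), deviations of size $L(\sqrt v+a)$ have probability below every power of $n$, so we may take polynomial union bounds. Also, w.h.p., $\xi\le L$ and $\xi\rho^t\le n^{-10}$ for $t>\log^2n$.

Let $Y_t$ be $1$ or $\epsilon_{t-j}-\mathbb E\epsilon_1$ with $1\le j\le n$. For integers $s<s'$ we obtain

$$\Big|\sum_tY_t\big(\mathbf 1\{s<U_t\le s'\}-(s'-s)/n\big)\Big|\le L\sqrt{s'-s}.$$

In particular, each unit interval contains at most $L$ of the $U_t$. This extends the bound to real endpoints, at an extra cost $L$. Summing over lags gives (i) and (ii), because lags above $n$ have exponentially small total expectation.

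For (iii), put $y=y_0(s)$ and $w=\bar s^{0.51}/g_0(s)$. For $|a|\le w$, the variables $v_t=a-\lambda u_t(\theta)$ are predictable and bounded by $Lw$. The identity of Knight (1998) gives

$$
\sum_t\{\psi_{s/n}(\epsilon_t-y-v_t)-\psi_{s/n}(\epsilon_t-y)\}
=\lambda W_\theta(s)+a(N(s)-s)+\sum_tT_t, \tag{4.1}
$$

where $T_t=\int_0^{v_t}(\mathbf 1\{\epsilon_t\le y+v\}-\mathbf 1\{\epsilon_t\le y\})\,dv$.

For $|v|\le Lw$, the bound $|g_0'|\le g_0/\bar s$ gives $nf_0(y+v)=g_0(s)\{1+O(L\bar s^{-0.49})\}$. Therefore

$$\sum_t\mathbb E(T_t\mid\mathcal F_{t-1})=\frac{g_0(s)}{2n}\sum_tv_t^2\,\{1+O(L\bar s^{-0.49})\}.$$

The errors of the sample means and autocovariances of the innovations, summed over lags with geometric weights, are $O_P(n^{-1/2})$. Thus $n^{-1}\sum v_t^2=a^2+\lambda^2V(\theta)+O(w^2n^{-0.4})$ uniformly, w.h.p. Moreover, $|T_t|\le Lw$, and the conditional variances sum to at most $Lw^3g_0(s)$. Freedman's inequality yields

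$$
\sum_tT_t=\tfrac12g_0(s)\{a^2+\lambda^2V(\theta)\}+O\big(L\bar s^{0.765}/g_0(s)\big). \tag{4.2}
$$

This holds first on a grid of mesh $n^{-10}$ in $(s,a,\lambda,\theta)$. It then holds everywhere, since within a grid cell the left side of (4.1) and its two linear terms change by at most $Lw$.

Now replace $\epsilon_t$ by $x_t$, and $u_t(\theta)$ by $r_t(\theta)-x_t-\mathbb E\epsilon_1\sum_jc_j(\theta)$, on the left of (4.1). The first $\log^2n$ terms change by at most $Lw$ in total, and the others change negligibly.

The resulting convex function of $a$ is approximated on $[-w,w]$ by a parabola. Its vertex satisfies $|a|\le L\sqrt{\bar s}/g_0(s)\le w/2$. At $\pm w$ the parabola exceeds its minimum by at least $\bar s^{1.02}/(8g_0(s))$, which dominates the error. The global minimum is therefore

$$\lambda W_\theta(s)+\tfrac12\lambda^2V(\theta)g_0(s)-\frac{(N(s)-s)^2}{2g_0(s)},$$

up to the error in (4.2). Subtracting the case $\lambda=0$ proves (iii). ∎

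**Lemma 4.5 (Localization).** *W.h.p.,*

$$
\Delta(\hat g^{[K_0]},g_x)+\hat\delta\,\|\hat g^{[K_0]}\|\le CK_0, \tag{4.3}
$$

*and $cg_x\le\hat g\le Cg_x\le C'g_0$ on $\{\bar s\ge K_0\}$.*

*Proof.* **(a) An upper bound for $g_x$.** Let $b\le n/2$ be a knot of $g_x$, and put $t=b\vee K_0$. Since $g_x\ge g_x(b)/4$ on $[b,3t/2]$, Lemmas 4.3(i) and 4.4(i) give

$$
\frac{Ct^2}{g_x(b)}\ge\int_b^{3t/2}\{y_x(v)-y_x(b)\}\,dv\ge\int_b^{3t/2}\{x(v)-y_x(b)\}\,dv\ge\frac{ct^2}{g_0(t)} .
$$

For the last step, the integrand is nonnegative, and it is at least $y_0(1.2t)-y_0(1.1t)$ for $v\ge5t/4$. By symmetry, at every knot,

$$g_x(s)\le C\{g_0(s)+g_0(K_0)(1-s/n)+g_0(n-K_0)s/n\}.$$

The right side is concave, so the bound holds between knots too. For $\bar s\ge K_0$ it is at most $3Cg_0(s)$.

**(b) Growth of the quantile criteria.** For all $\theta$ and $\bar s\ge K_0$,

$$
S_{r(\theta)}(s)-S_x(s)\ge\delta\sqrt{\bar s}-L\bar s/g_0(s). \tag{4.4}
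$$

If $\delta g_0(s)\le\bar s^{0.51}$, Lemma 4.4 bounds the left side below by $c\delta^2g_0-L\delta\sqrt{\bar s}-\bar s/g_0$, and we complete the square. Otherwise take $\lambda=\bar s^{0.51}/(\delta g_0(s))$. Convexity in $\lambda$ gives the lower bound $\delta(c\bar s^{0.51}-L\bar s^{0.5}-\bar s^{0.29})\ge\delta\sqrt{\bar s}$.

**(c) The likelihood inequality.** Put $g=\hat g^{[K_0]}$ and $\Delta=\Delta(g,g_x)$. Lemma 4.1(ii), step (a) and the inequality $w\le2(w-1-\log w)+2$ give

$$
\int\frac{\bar s}{g_0}\,d\mu_g\le C\int_{\bar s\ge K_0}\frac{g}{g_x\bar s}\le C(\Delta/K_0+\log n).
$$

Integrate (4.4) against $\mu_g$, and use Lemmas 4.1(i) and 4.3. We get

$$
\ell(x)\le\ell(\hat r)\le\Lambda(g,\hat r)+4K_0\le\ell(x)-\Delta-\hat\delta\|g\|+L(\Delta/K_0+1)+4K_0 .
$$

This proves (4.3). Lemma 4.1(iii) then compares $\hat g$ with $g_x$. ∎

Until the end of the proof of Theorem 2.1 we work on $\mathcal E$, and constants may be random, but finite and independent of $n$.

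It is convenient to measure overshoot from $y_0(1)$ rather than from $e_-$. Set

$$\Omega_{n,-}=\sum_{t:\,x_t<e_-}(y_0(1)-x_t),$$

and define $\Omega_{n,+}$ symmetrically. Then $\Omega_{n,\pm}\downarrow\Omega_\pm$. The left sides of (2.1) are convex in $1/\sigma_\pm$ and vanish at zero, so this replacement changes each finite slope by a factor $1+o(1)$. By Lemma 4.1(i), the same is true of $I_n$. We use the modified slopes, and put

$$
g_n(s)=nJ_n(s/n),\qquad \mathcal I=\|g_n\|^2=nI_n,\qquad M=n^{1/3}+\sum_{\text{overshot edges}}\sigma_\pm .
$$

Suppose the left edge is overshot. The function $\zeta(s)=(1-\sigma_-s/g_0(s))_+$ is nonincreasing and has integral $\sigma_-\Omega_{n,-}$. Its support $[0,k]$ therefore satisfies

$$\sigma_-\Omega_{n,-}\le k\le Cn/\sigma_- .$$

Since $F_0/f_0\to0$ at a finite edge, (2.1) gives $\sigma_-\to\infty$, so $k=o(n)$. Also $\mathcal I\ge\max(cn,\sigma_-^2k)$, and $\zeta(s)\le\frac12$ for $s\ge2\sigma_-\Omega_{n,-}$. With concavity, these facts give

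$$
M\le C\sqrt n,\qquad M^3\le C\mathcal I,\qquad g_0\le Cg_n\ \text{ on }\{\bar s\ge M\}. \tag{4.5}
$$

The increasing part of $J_n$ contributes at most $\sigma_-\sup J\le C\sqrt n$ to $I_n$, while a tame edge contributes $O(1)$. This proves Remark 3 after Theorem 2.1.

**Lemma 4.6 (Shape of the fitted density).** *Put $K_1=Mn^{-1/32}$. W.h.p., $|\hat g/g_n-1|\le n^{-1/100}$ on $\{\bar s\ge K_1\}$.*

*Proof.* Put $K=n^{1/5}$ and $\eta=n^{-1/15}$. With $0\cdot\infty=0$, define

$$\Pi(g)=\Omega_{n,-}\,g'(0+)+\Omega_{n,+}\,|g'(n-)|,\qquad Q(g)=\Delta(g,g_0)+\Pi(g).$$

**(a) The initial values act as a penalty.** We show that w.h.p., for all $g=g^{[K]}\le Cg_0$,

$$
|D_g(x)-D_g(\epsilon)-\Pi(g)|\le L. \tag{4.6}
$$

Let $B_n=[y_0(1),y_0(n-1)]$. W.h.p., $\epsilon_t\in B_n$ for all $t\le\log^2n$, and no later residual overshoots. Moreover,

$$\mathbb P\big(\epsilon_t\in B_n,\ x_t\in[e_-,e_+]\setminus B_n\mid\mathcal F_0\big)$$

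is at most $C\xi\rho^t$, and tends to zero for each $t$. By dominated convergence, w.h.p. each $x_t$ with $t\le\log^2n$ either lies in $B_n$ or overshoots.

Move the coordinates from $\epsilon_t$ to $x_t$ one at a time. The derivative of $D_g$ in a coordinate of rank $i$ is $g(i-1)-g(i)$. The moves with $t>\log^2n$ contribute at most $1$ in total.

For the other moves, a coordinate at $y_0(s)\in B_n$ has rank $s+O(L\sqrt{\bar s})$. The derivative there is $O(g_0(s)/\bar s)$; for $s<K$ this uses $g_0(K)/K\le g_0(s)/s$. Since $dy_0=ds/g_0$, a move inside $B_n$ contributes $O(\log n)$. Below $y_0(1)$ the rank is at most $K$, and the derivative is exactly $-g'(0+)$. This proves (4.6).

**(b) The function $g_n$ minimizes $Q$.** For $g=g^{[K]}$,

$$
\Delta(g,g_0)-\Delta(g_n,g_0)-\Delta(g,g_n)=-\int(g-g_n)\Big(\frac1{g_n}-\frac1{g_0}\Big).
$$

On $(0,k)$ the second factor is $\zeta(s)/(\sigma_-s)$, and $g-g_n\le\{g'(0+)-\sigma_-\}s$. The right side is thus at least $\Pi(g_n)-\Pi(g)$, so

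$$
Q(g)\ge Q(g_n)+\Delta(g,g_n). \tag{4.7}
$$

Also $\Delta(g_n,g_0)\le\int\log(g_0/g_n)$. Splitting this integral at $\bar s=M$ and using (4.5) gives $Q(g_n)\le CM\log n$.

**(c) An upper bound for the likelihood.** Take $g=g_x^{[K]}$ and $w=g/g_0$, which is bounded by Lemma 4.5. Apply Lemma 4.3(ii),(iv) to $g_0+\eta(g-g_0)$ to obtain

$$\int\log\{1+\eta(w-1)\}-\eta\{D_g(\epsilon)-D_{g_0}(\epsilon)\}\le R_n .$$

Use $\log(1+v)\ge v-v^2$ for $v\ge-\frac12$, the bound $(w-1)^2\le C(w-1-\log w)$, and (4.6). They give

$$
\Lambda(g,x)\le\Lambda(g_0,\epsilon)-(1-C\eta)Q(g)+R_n/\eta+L .
$$

**(d) A lower bound.** For $K\le s\le n/2$ we have $|N(s)/s-1|\le\eta$. An overshot left edge therefore contributes to $D_{g_0}(\epsilon)-D_{g_n}(\epsilon)$ at least

$$
\int_K^{n/2}\zeta(N(s))\frac{g_0(N(s))}{g_0(s)}\,ds\ge(1-\eta)\int_K^{n/2}\zeta((1+\eta)s)\,ds\ge\int\zeta-C(\eta M+K).
$$

Hence $\Lambda(g_n,\epsilon)\ge\Lambda(g_0,\epsilon)-\Delta(g_n,g_0)-C(\eta M+K)$. By Lemma 4.3, (4.6) and $\Pi(g_n^{[K]})\le\Pi(g_n)$,

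$$
\Lambda(g,x)\ge\Lambda(g_n^{[K]},x)-4K\ge\Lambda(g_0,\epsilon)-Q(g_n)-C(\eta M+K).
$$

**(e) Conclusion.** W.h.p., $K+R_n/\eta\le L\eta M$. Steps (b)–(d) give

$$\Delta(g_x^{[K]},g_n)\le L\eta M\le Mn^{-1/16}.$$

Apply Lemma 4.1(iii) to this bound and to (4.3). ∎

**Proof of Theorem 2.1.** All bounds below hold w.h.p. Lemma 4.6 gives $\hat g(n/2)\ge cn$. So (4.3) gives $\hat\delta\le CK_0n^{-1/2}$, and $\max_t|\hat r_t-x_t|\to0$.

**(a) Knots near an overshot edge.** Suppose $\Omega_->0$. The overshooting residuals are distinct and finite in number, so $\hat r_{(2)}-\hat r_{(1)}\ge c$. By Lemma 4.3(i), every knot $b>0$ of $\hat g$ satisfies

$$
c\le\int_0^b\frac{s\,ds}{\hat g(s)}\le\frac{b^2}{\hat g(b)} . \tag{4.8}
$$

The same lemma gives $c\le y_{\hat r}(2)-y_{\hat r}(0)\le4/\hat g(0+)$, so $\hat g(0+)\le C$.

If $b$ is the first positive knot, the initial slope of $\hat g$ is at most $\hat g(b\wedge M)/(b\wedge M)$. This is at most $CM$, by (4.8) if $b\le M$ and by Lemma 4.6 otherwise. Thus

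$$
\hat g(s)\le CMs\qquad(s\ge1). \tag{4.9}
$$

Next, every knot $b>0$ satisfies $g_0(b)\le CMb$. For $b\ge M$ this follows from (4.5) and $g_0\le Cn$. For $b<M$, use (4.5), Lemma 4.6 and (4.8):

$$g_0(b)\le2g_0(M)\le C\hat g(M)\le CM\hat g(b)/b\le CMb .$$

Define $g_*=\min\{g_0,\ C_1Ms,\ C_1M(n-s)\}$ with $C_1$ large, keeping a linear term only if its edge is overshot. Then $g_*=g_0$ at all interior knots of $\hat g$, and $g_*=g_n$ on the support of $\mu_{g_n}$. Lemma 4.1(i) and (4.5) give $\|g_*\|^2\le C\mathcal I$.

**(b) Convergence of the fitted score.** Put $g=\hat g^{[1]}$, so that $D_g=D_{\hat g}$, and put $P=g+g_n$. For some $\gamma\in(0,1/200)$ depending only on $f_0$,

$$
\int_{\bar s\le K_1}P^2/\bar s^2\le n^{-2\gamma}\mathcal I. \tag{4.10}
$$

Indeed, an overshot edge contributes at most $CM^2K_1\le Cn^{-1/32}\mathcal I$, by (4.9). Any other edge is tame. There Lemma 4.5 and concavity give $g\le CK_0g_0$, so the contribution is at most $CK_0^2\,n(K_1/n)^{2\gamma_0}\le CK_0^2n^{1-\gamma_0}$.

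By concavity, (4.10) also gives $P(s)\le n^{-\gamma}\sqrt{\mathcal I\bar s}$ for $\bar s\le K_1$. Lemmas 4.1 and 4.6 now yield $\|P\|^2\le C\mathcal I$ and

$$
\|g-g_n\|^2\le\int|g-g_n|\,d\mu_P\le n^{-1/100}\|P\|^2+C\int_{\bar s\le K_1}\frac{P^2}{\bar s^2}\le Cn^{-2\gamma}\mathcal I. \tag{4.11}
$$

The function $\hat g$ has no interior knot with $\bar s<1$. Hence $\|\hat g\|^2$ differs from $\|g\|^2$ by at most $g(1)^2+g(n-1)^2=o(\mathcal I)$. Since $\|\hat g\|^2=n\int(\hat f_n')^2/\hat f_n$, the second assertion of the theorem follows.

By (4.10) and (4.11) we also have $\|\hat g^{[K_0]}\|^2\sim\mathcal I$. So (4.3) improves to $\hat\delta\le CK_0\mathcal I^{-1/2}$.

**(c) A quadratic expansion.** From now on put $K=n^{\gamma/2}$. Consider $\theta=\theta_0+h/\sqrt{\mathcal I}$ with $|h|\le K_0^2$, and let

$$E(s)=S_{r(\theta)}(s)-S_x(s)-(\theta-\theta_0)^TW(s)-\tfrac12V(\theta)g_*(s).$$

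At a knot of $\hat g$ with $\bar s>K$, we have $\delta g_0(s)=\delta g_*(s)\le CK_0^2\sqrt{\bar s}\le\bar s^{0.51}$. Lemma 4.4 then gives $|E(s)|\le\bar s^{0.8}/g_0(s)+L\delta^2\sqrt{\bar s}$. By Lemmas 4.1 and 4.5,

$$\int_{\bar s>K}|E|\,d\mu_g\le CK^{-0.2}+L\delta^2\sqrt{\mathcal I}=o(1).$$

For $1\le\bar s\le K$, bounding each term separately gives $|E(s)|\le LK_0^4\,\bar s/\sqrt{\mathcal I}$. On this range,

$$
\int_{\bar s\le K}\bar s\,d\mu_g\le2\{g(K)+g(n-K)\}\le4n^{-\gamma}\sqrt{K\mathcal I}. \tag{4.12}
$$

Thus $\int|E|\,d\mu_g=o(1)$ uniformly in $h$. Finally, by (a) and (4.11),

$$\int g_*\,d\mu_g=\int g_*\,d\mu_{g_n}+O(\|g_*\|\,\|g-g_n\|)=\mathcal I\{1+o(1)\}.$$

We conclude that

$$
D_{\hat g}(r(\theta))-D_{\hat g}(x)=\mathcal I^{-1/2}h^T\!\int W\,d\mu_g+\tfrac12h^T\Gamma h+o(1+|h|^2). \tag{4.13}
$$

**(d) Removing the fitted score.** The measures $\mu_g$ and $\mu_{g^{[K]}}$ agree on $\{\bar s>K\}$, and both satisfy (4.12). Since $|W(s)|\le L\bar s$ for $\bar s\ge1$, exchanging them changes $\int W\,d\mu_g$ by $o(\sqrt{\mathcal I})$.

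Divide $[K,n-K]$ into $O(K\log n)$ intervals of length comparable to $\bar s/K$. Let $\tilde W$ interpolate $W$ linearly at their endpoints and at $0,n$. Lemma 4.4(ii) gives $\|\tilde W\|\le L\sqrt K$, and $|W-\tilde W|\le L\sqrt{\bar s/K}$ on $\{\bar s\ge K\}$.

The operation $g\mapsto g^{[K]}$ averages derivatives, so it does not increase the norm of $g-g_n$. Using Lemma 4.1(ii) for the interpolation error, we get

$$
\Big|\int W\,d(\mu_{g^{[K]}}-\mu_{g_n^{[K]}})\Big|\le L\sqrt K\,\|g-g_n\|+LK^{-1/2}\|P\|=o(\sqrt{\mathcal I}).
$$

The coefficient of $h$ in (4.13) may therefore be replaced by

$$
\Xi_n=\mathcal I^{-1/2}\int W\,d\mu_{g_n^{[K]}}=-\mathcal I^{-1/2}\sum_{t\le n}Z_t\,(g_n^{[K]})'(U_t).
$$

**(e) The central limit theorem.** Fix $t_0$, and temporarily define $\mathcal E$ and $g_n$ using only the overshoots up to time $t_0$. Condition on $\mathcal F_{t_0}$, so that $g_n$ is deterministic.

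For $t>t_0$, the variables $(g_n^{[K]})'(U_t)$ are independent of the past. By (4.10), they have mean zero, variance $\mathcal I\{1+o(1)\}/n$, and absolute value at most $n^{-\gamma}\sqrt{\mathcal I}$. The ergodic theorem gives convergence of the conditional covariance of $\Xi_n$ to $\Gamma$. The Lyapunov condition holds because $Z_t$ has a fourth moment. The martingale central limit theorem gives $\Xi_n\xrightarrow{d}N(0,\Gamma)$ conditionally on $\mathcal F_{t_0}$.

The probability of an overshoot after $t_0$ tends to zero as $t_0\to\infty$. So, with the original definitions, the convergence holds on $\mathcal E$ jointly with $(\Omega_-,\Omega_+)$, and the limit is independent of them.

**(f) Conclusion.** For every $\theta\in\Theta$,

$$\Lambda(\hat g,r(\theta))\le\ell(r(\theta))\le\ell(\hat r)=\Lambda(\hat g,\hat r).$$

Thus $\hat\theta_n$ minimizes $D_{\hat g}(r(\theta))$. Evaluate (4.13) at $\hat h=\sqrt{\mathcal I}(\hat\theta_n-\theta_0)$ and at $h^*=-\Gamma^{-1}\Xi_n=O_P(1)$. Comparing the two values gives

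$$(\hat h-h^*)^T\Gamma(\hat h-h^*)\le o_P(1+|\hat h|^2).$$

Hence $\hat h-h^*\to0$ in probability, and the theorem follows. ∎

**Proof of Theorem 2.2.** Suppose $\Omega_-=0$, so that $y_x\ge e_-$. Let $b$ be the first knot of $g_x$ in $[K_0,n]$. By Lemma 4.3(i),

$$
\int_0^{b/2}\frac{ds}{g_x}\le y_x(b/2)-e_-\le\frac2b\int_0^b\{x(v)-e_-\}\,dv\le C(b/n)^{1/\alpha}.
$$

The last step uses (B) and Lemma 4.4(i) if $b\le n/2$, and the law of large numbers otherwise.

The function $g_x$ is linear on $[K_0,b]$. With $t=K_0\vee(b/2)$, its slope there is at most

$$g_x(t)/t\le Cg_0(t)/t\le\omega:=C'(n/b)^{1/\alpha}.$$

Hence $g_x(s)\le2g_x(K_0)+\omega s$ on $(0,b/2]$. Substituting in the first display gives $\log\{1+\omega b/(4g_x(K_0))\}\le C$. Therefore $g_x(K_0)\ge c\,\omega b\ge cn^{1/\alpha}$.

Lemma 4.5 now gives $\|\hat g^{[K_0]}\|\ge cn^{1/\alpha}K_0^{-1/2}$, and so $\hat\delta\le CK_0^{3/2}n^{-1/\alpha}$ w.h.p.

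For $\check\theta_n$, shift time by $m_n$. The bounds on the initialization errors persist, so Lemmas 4.4 and 4.5 apply to the retained residuals. By (4.4) at the midpoint, these residuals are w.h.p. nonconstant for every $\theta$, and a maximizer exists by continuity. Since $m_n\to\infty$, w.h.p. none of them overshoots at $\theta_0$. The preceding argument applies. ∎

**Proof of Corollary 3.1.** Suppose $\Omega_->0$, and choose $z_n$ with $f_0/F_0=\sigma_-$ at $e_-+z_n$. By (B), $\sigma_-\sim\alpha/z_n$, and (2.1) becomes

$$
\Omega_-=n\int_{e_-}^{e_-+z_n}\Big(\frac{f_0}{\sigma_-}-F_0\Big)\sim\frac{An\,z_n^{\alpha+1}}{\alpha^2(\alpha+1)} .
$$

Concavity of $\log f_0$ and (B) give $(\log f_0)'(e_-+z)=\{\alpha-1+o(1)\}/z$. The tame edge contributes $O(1)$ to $I_n$, so

$$
I_n=\frac{f_0^2}{F_0}(e_-+z_n)+\int_{e_-+z_n}^{F_0^{-1}(1/2)}\frac{(f_0')^2}{f_0}+O(1).
$$

For $\alpha<2$ this gives

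$$I_n\sim Az_n^{\alpha-2}\Big\{\alpha+\frac{(\alpha-1)^2}{2-\alpha}\Big\}=\frac{Az_n^{\alpha-2}}{2-\alpha}.$$

For $\alpha=2$ it gives $I_n\sim A\log(1/z_n)\sim\frac13A\log n$. Theorem 2.1 proves (ii), and proves (i) on $\{\Omega_->0\}$. On the complement, (i) follows from Theorem 2.2, because $1/\alpha>3/(2\alpha+2)$.

In (iii), $d_1(\theta_0)=X_1-\epsilon_1$ is independent of $\epsilon_1$ and has mean zero. It is nondegenerate because $\mathbf A_{\theta_0}\ne\mathbf B_{\theta_0}$. It is therefore negative with positive probability, and so $\mathbb P(x_1<e_-)>0$. ∎

**Proof of Corollary 3.2.** Here $d_t(\theta_0)=(-b)^t(\tilde\epsilon_0-\epsilon_0)$. If $b\le0$, these errors never take opposite signs. At least one edge is then not overshot, and Theorem 2.2 applies with $\alpha=1$.

If $b>0$, then $d_1$ and $d_2$ almost surely have opposite signs, and they are independent of $(\epsilon_1,\epsilon_2)$. So both edges are overshot with positive probability. On that event, $J=1$ gives $\sigma_\pm=\sqrt{n/(2\Omega_\pm)}$ and $I_n=\sigma_-+\sigma_+$ for large $n$. Apply Theorem 2.1 there, with $\Gamma^{-1}=12(1-b^2)$, and Theorem 2.2 on the complement. ∎
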